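# A Nearly Tight Trade-off between the Size and the Cost of Finitely Adaptable Solutions in Multi-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-stage stochastic linear optimization model of Bertsimas, Goyal and Sun. Only the right-hand sides are uncertain. They lie in compact convex subsets of the nonnegative orthant of dimension at most $n$, and they are independent given an observed path in a network. When the mean on each set dominates its point of symmetry, those authors show that one solution per path gives a $(1+\rho/s)$-approximation, where $s$ is the symmetry and $\rho$ the translation factor. This ratio can equal $n+1$.

Under the same assumptions we show that, for every $\sigma>0$, splitting each set into at most $N=\Gamma(1+\sigma)^n$ cells, with $\Gamma=O(n^2\ln^2(n+1))$, gives the ratio $1+\min\{1,\rho+\rho/s\}/\sigma$ for any number of stages. In each stage the policy has at most $N^{K-1}$ solutions per path. Once the cells are chosen, it is found by one linear program. We also construct instances with $(K-1)(n+1)$ constraints on which the ratio $1+1/\sigma$ requires $\big[(1+\sigma)^n/(6(n+1)^{3/2})\big]^{K-1}$ solutions. The worst-case size of a $(1+1/\sigma)$-approximate policy is thus determined up to a factor polynomial in $n$ per stage.

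*Key words:* multi-stage stochastic optimization; finite adaptability; symmetry; covering by homothets

*MSC Subject Classification:* Primary: 90C15; Secondary: 90C47, 52C17

## 1. Introduction

An optimal policy for a multi-stage stochastic problem may prescribe a different decision for every history of the uncertain parameters. Finite adaptability, introduced by Bertsimas and Caramanis [4], replaces it by a finite list of decisions prepared in advance. A basic question is how long the list must be for its cost to be close to optimal.

Bertsimas and Goyal [5] prove that a single static solution is a 2-approximation for two-stage problems with a symmetric nonnegative right-hand side. Bertsimas, Goyal and Sun [6] extend this to general convex sets and to many stages, with the uncertainty evolving along a network. Their main theorem [6, Theorem 5.1] gives the ratio $1+\rho/s$ with one solution per path of the network. It places no sign restriction on the constraint matrices and does not assume relatively complete recourse. The ratio is tight for their policy, and equals $n+1$ for an $n$-dimensional simplex. Their policy reacts to the path but never to the realized right-hand side, so the theorem does not say what a longer list can achieve.

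Later work addresses this question in other forms. Kedad-Sidhoum et al. [8] study the asymptotic optimality of finite adaptability in two-stage robust problems. Rezaei et al. [12] prove convergence rates for two-stage problems under strict feasibility and Hölder conditions, with constants that depend on the instance. Pflug and Pichler [11] bound the error of scenario trees in the nested distance. Nemesch et al. [10] give multiplicative approximation sets for linear programs with a single right-hand-side parameter. For worst-case objectives, Ben-Tal et al. [2] and Thomä et al. [15] obtain multiplicative guarantees for piecewise affine policies by dominating the uncertainty set.

The closest geometric result is due to Compton et al. [7]. They show that every compact convex subset of $\mathbb R^m_+$ is dominated, up to a constant factor, by $2^{O(m)}$ of its points. A result of this kind controls the worst-case cost, but it does not control the expected cost. The dominating points may lie where the distribution has little or no mass, and there an optimal stochastic policy may be arbitrarily expensive or infeasible.

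In this paper, we bound the expected cost in the full generality of [6], as a function of the number of solutions, and we give nearly matching lower bounds. To our knowledge, no such trade-off was known for the stochastic problem, even with two stages.

## 2. Models and preliminaries

Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 2.1 Multi-stage optimization model

We use the model of [6]. Let $K\ge2$ and $T=K-1$. A finite directed network has $T$ layers, with a single root in the first. Each node $v$ carries a compact convex set $\mathcal U_v\subset\mathbb R^m_+$ and a probability measure $\mu_v$ on it.

Transition probabilities on the arcs generate a random path $P=(v_1,\dots,v_T)$. Let $\mathcal P$ be the set of paths with probability $\pi(P)>0$. Given $P$, the vector $(b_1,\dots,b_T)$ has law $\mu_P=\mu_{v_1}\otimes\dots\otimes\mu_{v_T}$. In Stage $k+1$ the decision-maker knows $P[k]=(v_1,\dots,v_k)$ and $b[k]=(b_1,\dots,b_k)$. The problem is

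$$
\begin{aligned}
z_{\rm Stoch}=\inf\quad & c^{\top}x+\mathbb E\Big[\sum_{k=1}^T d_k^{\top}y_k(P[k],b[k])\Big]\\
\text{s.t.}\quad & Ax+\sum_{k=1}^T B_k\,y_k(P[k],b[k])\ \ge\ \sum_{k=1}^T b_k\quad\text{almost surely},\\
& x\in X,\qquad y_k(P[k],b[k])\in Y_k .
\end{aligned}\tag{2.1}
$$

Each of $X,Y_1,\dots,Y_T$ is a product of copies of $\mathbb R$ and $\mathbb R_+$. The data $A,B_k,c,d_k$ may have any signs. As in [6], policies are integrable and $z_{\rm Stoch}$ is finite. Scaling a feasible policy by a factor above one preserves feasibility, so $z_{\rm Stoch}\ge0$.

### 2.2 Symmetry and translation factor

For $u\in\mathcal U\subset\mathbb R^m_+$, let

$$
\begin{aligned}
\mathbf{sym}(u,\mathcal U)&=\sup\{\alpha\ge0:\ u+\alpha(u-b)\in\mathcal U\ \ \forall b\in\mathcal U\},\\
\rho(u,\mathcal U)&=\min\{\alpha\ge0:\ \mathcal U-(1-\alpha)u\subset\mathbb R^m_+\}.
\end{aligned}
$$

A maximizer of $\mathbf{sym}(\cdot,\mathcal U)$ is a *point of symmetry*. If $\dim\mathcal U\le n$, the maximum is at least $1/n$; see Belloni and Freund [1].

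**Assumption 2.1.** There are an integer $n\ge1$ and numbers $s,\rho\in(0,1]$ such that every node $v$ has $\dim\mathcal U_v\le n$ and a *reference point* $u_v\in\mathcal U_v$ with

$$
\mathbb E_{\mu_v}[b]\ge u_v,\qquad \mathbf{sym}(u_v,\mathcal U_v)\ge s,\qquad \rho(u_v,\mathcal U_v)\le\rho .
$$

Theorem 5.1 of [6] is stated for the case where each $u_v$ is a point of symmetry. In that case one can take $s\ge1/n$. Throughout the paper we write

$$
\tau=1+\frac\rho s,\qquad \kappa=\min\Big\{1,\ \rho+\frac\rho s\Big\},\qquad \vartheta_n=5n+2n\ln n,
$$

$$
\Gamma=8\,\vartheta_n\big(1+n\ln((n+1)\tau)\big).
$$

If $s\ge1/n$, then $\tau\le n+1$ and $\Gamma=O(n^2\ln^2(n+1))$.

**Lemma 2.1** ([6, Lemma 2.4]). *Every $b\in\mathcal U_v$ satisfies $(1-\rho)u_v\le b\le\tau u_v$.*

*Proof.* The first inequality follows from the definition of the translation factor. Applying it to the point $u_v+s(u_v-b)\in\mathcal U_v$ gives the second. □

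### 2.3 Finitely adaptable solutions

A feasible policy is *finitely adaptable* if each $y_k$ takes finitely many values. These values are its *solutions* in Stage $k+1$.

A *cover of size $N$* of a node $v$ consists of:

- disjoint Borel *cells* $C_{v,1},\dots,C_{v,N}\subset\mathcal U_v$, of positive measure and total measure one;
- vectors $h_{v,1},\dots,h_{v,N}$ such that $h_{v,i}\ge b$ for all $b\in C_{v,i}$.

Given one cover for each node, we will let the decision in Stage $k+1$ depend on $P[k]$ and on the cells that contain $b_1,\dots,b_k$.

### 2.4 Covering by negative homothets

Rogers and Zong [14], using the density bound of Rogers [13], prove the following for convex bodies $L,H\subset\mathbb R^n$ with $n\ge2$. The body $L$ can be covered by at most

$$
(n\ln n+n\ln\ln n+5n)\,\frac{\operatorname{vol}(L-H)}{\operatorname{vol}(H)}
$$

translates of $H$. For $n=1$ this is immediate with the factor in parentheses replaced by one. Covering by translates of $-\lambda H$, as for example in [9], gives the form that we use. Volumes are $n$-dimensional.

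**Lemma 2.2** (Rogers and Zong). *Let $L$ and $H$ be $n$-dimensional compact convex subsets of $\mathbb R^m$ with parallel affine hulls, and let $\lambda>0$. There is a set $G\subset\mathbb R^m$ with*

$$
|G|\le\vartheta_n\,\frac{\operatorname{vol}(L+\lambda H)}{\operatorname{vol}(\lambda H)}
$$

*such that every $b\in L$ satisfies $g-b\in\lambda H$ for some $g\in G$.*

For $L=H$ and $\lambda=1/\sigma$, the bound equals $\vartheta_n(1+\sigma)^n$.

## 3. Our contributions

**Upper bound.** Under Assumption 2.1 and for every $\sigma>0$, covers of size at most $\Gamma(1+\sigma)^n$ give a $(1+\kappa/\sigma)$-approximation (Theorem 5.1). Since $\kappa\le1$, any target ratio above one can be reached for any symmetry. The symmetry enters the number of cells only through $\ln\tau$. In the setting of [6], the worst-case guarantees are as follows.

| Cells per set | Approximation ratio |
|---|---|
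| $1$ (from [6]) | $1+\rho/s\le n+1$ |
| $n^3$, for large $n$ | $O(n/\ln n)$ |
| $\Gamma\,2^n$ | $2$ |
| $\Gamma\,(1+1/\varepsilon)^n$ | $1+\varepsilon$ |

None of these ratios depends on the number of stages, the network, or the data $A,B_k,c,d_k$.

**Tightness.** With single-path instances whose number of constraints grows with $K$, we show two things. The base $1+\sigma$ and the exponent $n(K-1)$ of the number of solutions are optimal, already under the hypotheses of [6] (Theorem 6.1). For general reference points, the excess cost $\min\{\rho/s,\kappa/\sigma\}$ has the right order for all $s$ and $\rho$ (Theorem 6.2). We also show that $\Gamma$ cannot be replaced by $o(n)$.

**Techniques.** As in [5, 6], we average a fully adaptable policy and then scale it. The new ingredient is the choice of averaging measures. We round each point upward by adding a small multiple of a mixture of points that precede it in some order. One set of rounded values serves all prefixes of the order whose slightly thickened convex hulls have comparable volume, so few such sets are needed. A suitable random order then makes the averaging measures reproduce $\mu_v$ exactly. This exactness prevents the loss from compounding over the stages.

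**Outline.** Section 4 constructs covers of a single uncertainty set. Section 5 proves the multi-stage bound, and Section 6 proves the lower bounds. Section 7 treats conic constraints, integer variables and the worst-case objective.

## 4. Covers of a single uncertainty set

In this section we fix a node, drop the index $v$, and write $\bar b=\mathbb E_\mu[b]$. By Lemma 2.1,

$$
0\le b\le\tau\bar b\qquad\forall b\in\mathcal U. \tag{4.1}
$$

A *$\theta$-certificate* for a cover $(C_i,h_i)_{i\le N}$ is a list of probability measures $\nu_1,\dots,\nu_N$, each with a bounded density with respect to $\mu$, such that

$$
h_i\le\theta\,\mathbb E_{\nu_i}[b],\qquad i=1,\dots,N .
$$

Its *load* is the probability measure $\bar\nu=\sum_i\mu(C_i)\,\nu_i$. For example, the single cell $\mathcal U$ with $h=\tau u$ and $\nu=\mu$ has a $\tau$-certificate with load $\mu$. This is the construction of [6].

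If $\mathcal U$ is a point, one cell has a $\theta$-certificate with load $\mu$ for every $\theta\ge1$. All our size bounds increase with $n$, so we assume from now on that $\dim\mathcal U=n$.

### 4.1 A bound for small $\rho/s$

**Proposition 4.1.** *For every $\sigma>0$ there is a cover of size at most $\vartheta_n(1+\sigma)^n$ that has a $(1+t)$-certificate with load $\mu$, where $t=(\rho+\rho/s)/\sigma$.*

*Proof.* Apply Lemma 2.2 with $L=H=\mathcal U$ and $\lambda=1/\sigma$, and enumerate $G=\{g_1,g_2,\dots\}$. Let $C_i$ consist of the points of $\mathcal U$ that lie in $g_i-\lambda\mathcal U$ and in no earlier translate. Discard the null cells and put $h_i=g_i-\lambda(1-\rho)u$.

For $b\in C_i$ we have $h_i=b+\lambda(w-(1-\rho)u)$ with $w\in\mathcal U$. Lemma 2.1 therefore gives

$$
b\le h_i\le b+tu\le b+t\bar b .
$$

Averaging over $C_i$ shows that the measures $\nu_i=(\mu(\cdot\mid C_i)+t\mu)/(1+t)$ form a $(1+t)$-certificate. Their load is $\mu$. □

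### 4.2 Covering an ordered sequence

The next lemma is the geometric core of the paper. Let $\delta=1/(n+1)$.

**Lemma 4.1.** *Let $f_1,\dots,f_r\in\mathcal U$ and $\lambda>0$. For $a=1,\dots,r$, put*

$$
H_a=(1-\delta)\operatorname{conv}\{f_1,\dots,f_a\}+\frac\delta\tau\,\mathcal U .
$$

*There is a set $G$ with*

$$
|G|\le e^2\,\vartheta_n\Big(1+n\ln\frac\tau\delta\Big)\Big(1+\frac1\lambda\Big)^n
$$

*such that, for every $a$, some $g\in G$ satisfies $g-f_a\in\lambda H_a$.*

*Proof.* The sets $H_1\subset\dots\subset H_r\subset(1-\delta+\delta/\tau)\,\mathcal U$ are $n$-dimensional, compact and convex, and they have a common affine hull. Moreover,

$$
\operatorname{vol}H_1=(\delta/\tau)^n\operatorname{vol}\mathcal U,\qquad \operatorname{vol}H_r\le\operatorname{vol}\mathcal U .
$$

Group the indices $a$ by the value of $\lfloor\ln(\operatorname{vol}H_a/\operatorname{vol}H_1)\rfloor$. There are at most $1+n\ln(\tau/\delta)$ groups.

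Fix a group, with first index $a'$ and last index $a''$. Then $\operatorname{vol}H_{a''}\le e\operatorname{vol}H_{a'}$. Choose any $w_0\in\mathcal U$ and let

$$
L=\frac1{1-\delta}\Big(H_{a''}-\frac\delta\tau w_0\Big).
$$

This body contains $f_1,\dots,f_{a''}$. Since $H_{a'}\subset H_{a''}$ and $H_{a''}$ is convex, $L+\lambda H_{a'}$ lies in a translate of $\big(\frac1{1-\delta}+\lambda\big)H_{a''}$. Using $(1-\delta)^{-n}\le e$, we obtain

$$
\frac{\operatorname{vol}(L+\lambda H_{a'})}{\operatorname{vol}(\lambda H_{a'})}
\le\frac{(1+\lambda)^n}{(1-\delta)^n\lambda^n}\cdot\frac{\operatorname{vol}H_{a''}}{\operatorname{vol}H_{a'}}
\le e^2\Big(1+\frac1\lambda\Big)^n .
$$

Apply Lemma 2.2 to $L$ and $H_{a'}$. It gives at most $e^2\vartheta_n(1+1/\lambda)^n$ vectors, and for each $a$ in the group one of them satisfies $g-f_a\in\lambda H_{a'}\subset\lambda H_a$. Let $G$ be the union of these vectors over all groups. □

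### 4.3 A ratio independent of the symmetry

**Proposition 4.2.** *For every $\sigma>0$ there is a finitely supported probability distribution over covers of size at most $\Gamma(1+\sigma)^n$, each with a $(1+1/\sigma)$-certificate, such that the expected load equals $\mu$.*

*Proof.* Let $\theta=1+1/\sigma$. Since $e^2<8$, we can write $1/\sigma=\lambda+\varepsilon$ with $\lambda,\varepsilon>0$ and

$$
e^2(1+1/\lambda)^n\le8(1+\sigma)^n. \tag{4.2}
$$

*Step 1: a fine partition.* Partition $\mathcal U$ into finitely many Borel sets, each contained in a translate of $(\varepsilon/\tau)\mathcal U$, and discard the null ones. Call the remaining pieces $F_1,\dots,F_r$. Put

$$
p_a=\mu(F_a),\qquad \mu_a=\mu(\cdot\mid F_a),\qquad f_a=\mathbb E_{\mu_a}[b]\in\mathcal U .
$$

By (4.1), any $b,b'\in F_a$ satisfy $b-b'\le\varepsilon\bar b$. Averaging over $b'$ gives

$$
b\le f_a+\varepsilon\bar b\qquad\forall b\in F_a. \tag{4.3}
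$$

*Step 2: one cover for each order.* Fix a linear order $\omega$ on $\{1,\dots,r\}$, and apply Lemma 4.1 to the points $f_a$ listed in this order. For each $a$ we obtain a vector $g(a)\in G$ of the form

$$
g(a)=f_a+\lambda(1-\delta)\sum_{j}\alpha_{aj}f_j+\frac{\lambda\delta}\tau\,w_a. \tag{4.4}
$$

Here $w_a\in\mathcal U$, the weights $(\alpha_{aj})_j$ form a probability vector, and $\alpha_{aj}=0$ whenever $j$ comes strictly after $a$ in $\omega$.

Merge all pieces with the same value $g$ of $g(a)$ into one cell, and give this cell the vector $h=g+\varepsilon\bar b$. Since $g(a)\ge f_a$, inequality (4.3) shows that this is a cover. By (4.2), its size is at most $\Gamma(1+\sigma)^n$.

*Step 3: a certificate.* Define the probability measures

$$
\eta_a=\frac1\theta\Big(\mu_a+\lambda(1-\delta)\sum_j\alpha_{aj}\mu_j+(\lambda\delta+\varepsilon)\mu\Big).
$$

They have bounded densities with respect to $\mu$. By (4.1) we have $w_a/\tau\le\bar b$, so (4.4) gives

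$$
\theta\,\mathbb E_{\eta_a}[b]\ge g(a)+\varepsilon\bar b .
$$

To each cell $C$ assign the measure $\sum_{a:\,F_a\subset C}p_a\eta_a/\mu(C)$. These measures form a $\theta$-certificate. With $p^\omega_j=\sum_ap_a\alpha_{aj}$, its load is

$$
\bar\nu^\omega=\sum_ap_a\eta_a=\frac1\theta\Big((1+\lambda\delta+\varepsilon)\mu+\lambda(1-\delta)\sum_jp^\omega_j\mu_j\Big). \tag{4.5}
$$

*Step 4: a random order.* We claim that $p=(p_1,\dots,p_r)$ lies in the convex hull of the $r!$ vectors $p^\omega$. Otherwise, the separation theorem gives $q\in\mathbb R^r$ with $q^{\top}p^\omega>q^{\top}p$ for all $\omega$. Choose an order $\omega$ along which the entries of $q$ are nondecreasing. Then $\alpha_{aj}>0$ implies $q_j\le q_a$, and so

$$
q^{\top}p^\omega=\sum_ap_a\sum_j\alpha_{aj}q_j\le\sum_ap_aq_a=q^{\top}p .
$$

This is a contradiction.

Hence there is a distribution over orders with $\mathbb E[p^\omega]=p$. Since $\sum_jp_j\mu_j=\mu$ and $\theta=1+\lambda+\varepsilon$, equation (4.5) gives $\mathbb E[\bar\nu^\omega]=\mu$. □

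## 5. Multi-stage stochastic problem under RHS uncertainty

We can now state the main result.

**Theorem 5.1.** *Consider problem (2.1) under Assumption 2.1. Let $\sigma>0$ and $N=\lfloor\Gamma(1+\sigma)^n\rfloor$. There is a finitely adaptable policy with at most $|\mathcal P|N^k$ solutions in Stage $k+1$, for $k=1,\dots,K-1$, whose expected cost is at most*

$$
\Big(1+\frac\kappa\sigma\Big)\,z_{\rm Stoch}\ \le\ \Big(1+\frac1\sigma\Big)\,z_{\rm Stoch}.
$$

*The policy is an optimal solution of the linear program (5.1) below, for one cover of size at most $N$ per node. The covers can be drawn from a distribution that does not depend on $A,B_k,c,d_k$, in which case the bound holds in expectation over the draw.*

### 5.1 Algorithm

If $\rho+\rho/s\le1$, give each node the cover of Proposition 4.1. Otherwise, let the nodes draw their covers independently from the distributions of Proposition 4.2. Denote the resulting family of covers by $\mathcal C$.

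For a path $P$, let $I=(i_1,\dots,i_T)$ range over the sequences of cell indices along $P$. Write $I[k]=(i_1,\dots,i_k)$ and $\pi(P,I)=\pi(P)\prod_k\mu_{v_k}(C_{v_k,i_k})$. Solve

$$
\begin{aligned}
z(\mathcal C)=\min\quad & c^{\top}x+\sum_{P,I}\pi(P,I)\sum_{k=1}^Td_k^{\top}y_k(P[k],I[k])\\
\text{s.t.}\quad & Ax+\sum_{k=1}^TB_k\,y_k(P[k],I[k])\ \ge\ \sum_{k=1}^Th_{v_k,i_k}\qquad\forall P,I,\\
& x\in X,\qquad y_k(P[k],I[k])\in Y_k .
\end{aligned}\tag{5.1}
$$

In Stage $k+1$, find the cell that contains $b_k$ and implement $y_k(P[k],I[k])$.

Since $h_{v_k,i_k}\ge b_k$ almost surely, every feasible solution of (5.1) gives a feasible policy for (2.1) with the same cost. In particular (5.1) is bounded below, so it attains its optimum whenever it is feasible. It has at most $m|\mathcal P|N^T$ constraints, apart from the sign constraints.

### 5.2 Proof of Theorem 5.1

Let $\theta=1+\kappa/\sigma$. In both cases of the algorithm, the cover at node $v$ has a $\theta$-certificate $(\nu_{v,i})_i$. The loads $\bar\nu_v$ are independent across nodes, and $\mathbb E[\bar\nu_v]=\mu_v$.

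Let $(\hat x,\hat y)$ be any feasible policy for (2.1), with cost $\hat z$. For a fixed draw $\mathcal C$, define

$$
x=\theta\hat x,\qquad y_k(P[k],I[k])=\theta\int\hat y_k(P[k],\cdot)\ d\big(\nu_{v_1,i_1}\otimes\dots\otimes\nu_{v_k,i_k}\big).
$$

The integrals exist because the densities are bounded. The vector $y_k$ depends only on $P[k]$ and $I[k]$, and it lies in the closed convex cone $Y_k$.

We first check feasibility. Fix $P$ and $I$. The constraint of (2.1) holds $\mu_P$-almost everywhere, and hence almost everywhere for $\nu_{v_1,i_1}\otimes\dots\otimes\nu_{v_T,i_T}$. Integrating it against this measure and multiplying by $\theta$ gives

$$
Ax+\sum_kB_k\,y_k(P[k],I[k])\ \ge\ \sum_k\theta\,\mathbb E_{\nu_{v_k,i_k}}[b]\ \ge\ \sum_kh_{v_k,i_k}.
$$

Thus $(x,y)$ is feasible for (5.1).

We next compute the cost. Summing over $I$ replaces each $\nu_{v_k,i_k}$ by the load $\bar\nu_{v_k}$. Therefore

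$$
z(\mathcal C)\le\theta\Big(c^{\top}\hat x+\sum_P\pi(P)\int\sum_kd_k^{\top}\hat y_k(P[k],b[k])\ d\big(\bar\nu_{v_1}\otimes\dots\otimes\bar\nu_{v_T}\big)\Big).
$$

The nodes on a path are distinct, so their loads are independent. The expectation of $\bar\nu_{v_1}\otimes\dots\otimes\bar\nu_{v_T}$ over the draw is therefore $\mu_P$. It follows that $\mathbb E[z(\mathcal C)]\le\theta\hat z$.

The distribution of $\mathcal C$ does not depend on $(\hat x,\hat y)$. Taking the infimum over policies gives $\mathbb E[z(\mathcal C)]\le\theta z_{\rm Stoch}$. In particular, some draw satisfies $z(\mathcal C)\le\theta z_{\rm Stoch}$. □

With the one-cell certificate of Section 4, the same proof gives the bound $1+\rho/s$ of [6]. Hence, for every integer $N>\Gamma$, covers of size at most $N$ achieve the ratio

$$
1+\min\Big\{\frac\rho s,\ \frac{\kappa}{(N/\Gamma)^{1/n}-1}\Big\}. \tag{5.2}
$$

## 6. Tightness of the bound

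The lower bounds in this section apply to all finitely adaptable policies, including those that do not come from covers. They rest on a form of the standard dual bound of rate-distortion theory (see Berger [3]).

**Lemma 6.1.** *Let $\xi$ be a bounded random vector in $\mathbb R^\ell_+$. Let $\beta>0$, and let $\varphi$ be a positive function with $\ln\varphi(\xi)$ integrable. Suppose that*

$$
\mathbb E\big[\varphi(\xi)\,\mathbb I\{\xi\le y\}\big]\le\exp(\beta\,\mathbf 1^{\top}y)\qquad\forall y\in\mathbb R^\ell_+. \tag{6.1}
$$

*If $y(\xi)\ge\xi$ almost surely and $y(\cdot)$ takes at most $M$ values, then*

$$
\ln M\ \ge\ \mathbb E[\ln\varphi(\xi)]-\beta\,\mathbb E[\mathbf 1^{\top}y(\xi)].
$$

*Proof.* By (6.1), each value of $y(\cdot)$ contributes at most one to $\mathbb E[\varphi(\xi)\exp(-\beta\mathbf 1^{\top}y(\xi))]$. This expectation is therefore at most $M$. Take logarithms and apply Jensen's inequality. □

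If (6.1) holds for independent vectors with a common $\beta$, then it holds for their concatenation, with the product of the functions $\varphi$.

Theorems 6.1 and 6.2 use *block instances*. The network is a single path. The rows form $T$ blocks, and $b_k$ vanishes outside block $k$. All matrices and costs are zero except $B_T=I$ and $d_T=\mathbf 1$, and $y_T\ge0$. A policy is then a function $y_T\ge\sum_kb_k$, and $z_{\rm Stoch}=\sum_k\mathbb E[\mathbf 1^{\top}b_k]$.

### 6.1 The number of solutions

**Theorem 6.1.** *For all $n\ge1$, $K\ge2$ and $\sigma>0$, there is an instance with $|\mathcal P|=1$ and $m=(K-1)(n+1)$ that has the following properties. Every uncertainty set is an $n$-dimensional simplex, and the mean on it is its point of symmetry. Every finitely adaptable policy of expected cost at most $(1+1/\sigma)z_{\rm Stoch}$ has at least*

$$
\left[\frac{(1+\sigma)^n}{6(n+1)^{3/2}}\right]^{K-1}
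$$

*solutions in Stage $K$.*

The weight used in the proof, an atom at zero plus an exponential density, is suggested by Verdú's analysis of the additive exponential noise channel [16].

*Proof.* We may assume $(1+\sigma)^{n+1}\ge2$, since otherwise the claimed bound is below one. Choose $j\in\{1,\dots,n+1\}$ to maximize $W=\binom{n+1}j\sigma^j$. By the binomial theorem,

$$
W\ge\frac{(1+\sigma)^{n+1}-1}{n+1}\ge\frac{(1+\sigma)^{n+1}}{2(n+1)}. \tag{6.2}
$$

In every block, take the simplex $\{b\in\mathbb R^{n+1}_+:\mathbf 1^{\top}b=1\}$ with the following measure $\mu$. Choose a uniformly random set $S$ of $j$ coordinates, and then a uniformly random point of the face supported on $S$. The mean is the barycenter, which is the point of symmetry. Also, $z_{\rm Stoch}=T$.

Let $\beta=j\sigma$ and $y\in\mathbb R^{n+1}_+$. Expanding a product and keeping only the terms with $j$ integrals gives

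$$
e^{\beta\mathbf 1^{\top}y}=\prod_{i=1}^{n+1}\Big(1+\int_0^{y_i}\beta e^{\beta t}\,dt\Big)\ \ge\ \beta^j\sum_{|S|=j}\ \int_{\prod_{i\in S}[0,y_i]}e^{\beta\mathbf 1^{\top}\zeta}\,d\zeta .
$$

In the integral for $S$, write $\zeta=tb$ with $t\ge0$ and $b$ in the face supported on $S$. Lebesgue measure becomes $t^{j-1}dt/(j-1)!$ times the uniform probability measure on that face. The domain of integration contains every point with $t\le1$ and $b\le y$. Hence

$$
e^{\beta\mathbf 1^{\top}y}\ \ge\ \frac{\beta^j}{(j-1)!}\binom{n+1}j\,\mu\{b\le y\}\int_0^1t^{j-1}e^{\beta t}\,dt .
$$

Since $\ln t\le t-1$, we have $e^{\beta t}\ge e^\beta t^\beta$. The last integral is therefore at least $e^\beta/(j(1+\sigma))$. So (6.1) holds in each block with the constant function

$$
\varphi=\frac{Wj^je^\beta}{j!\,(1+\sigma)}\ \ge\ \frac{We^{\beta+j}}{e\sqrt j\,(1+\sigma)}\ \ge\ \frac{(1+\sigma)^n}{6(n+1)^{3/2}}\;e^{\beta(1+1/\sigma)} .
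$$

Here we used $j!\le e\,j^{j+1/2}e^{-j}$, inequality (6.2), and $\beta+j=\beta(1+1/\sigma)$.

Suppose that a policy has $M$ solutions in Stage $K$ and cost at most $(1+1/\sigma)T$. Lemma 6.1 gives

$$
\ln M\ge T\ln\varphi-\beta(1+1/\sigma)T,
$$

and the claim follows from the bound on $\varphi$. □

Let $M^*$ be the number of solutions per stage needed for the ratio $1+1/\sigma$, in the worst case over single-path instances that satisfy the hypotheses of [6] in dimension $n$. With $\Gamma$ evaluated at $\tau=n+1$, Theorems 5.1 and 6.1 give

$$
\frac{(1+\sigma)^n}{6(n+1)^{3/2}}\ \le\ (M^*)^{1/(K-1)}\ \le\ \Gamma(1+\sigma)^n .
$$

### 6.2 The dependence on symmetry and translation

**Theorem 6.2.** *For all $n\ge1$, $K\ge2$, $s,\rho\in(0,1]$ and $\sigma>0$, there is an instance with $|\mathcal P|=1$ and $m=(K-1)n$ that satisfies Assumption 2.1 and has the following property. Every policy with at most $(1+\sigma)^{n(K-1)}$ solutions in Stage $K$ has expected cost at least*

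$$
\Big(1+\frac1{150}\min\Big\{\frac\rho s,\frac\kappa\sigma\Big\}\Big)\,z_{\rm Stoch}.
$$

The reference points of this instance are points of symmetry only when $s=1$.

*Proof.* Let $a=\rho/s$. In every block, take the cube $[1-\rho,1+a]^n$ with reference point $\mathbf 1$. This point has symmetry $s$ and translation factor $\rho$. Let the $nT$ coordinates of $\sum_kb_k$ be $1+a\xi_i$, where the $\xi_i\in[0,1]$ are independent with a common law chosen below. The means then dominate the reference points.

Given a policy, put $y=(y_T-\mathbf 1)/a\ge\xi$ and $\bar y=\mathbb E[\mathbf 1^{\top}y]/(nT)$. The cost of the policy is $(1+D)z_{\rm Stoch}$, where

$$
D=\frac{a(\bar y-\mathbb E\xi_1)}{1+a\,\mathbb E\xi_1}.
$$

If $(\varphi,\beta)$ satisfies (6.1) for one coordinate, then Lemma 6.1 gives

$$
\ln(1+\sigma)\ge\mathbb E[\ln\varphi(\xi_1)]-\beta\bar y. \tag{6.3}
$$

*Case 1: $\sigma\le1/20$.* Let $\xi_1$ equal $1$ with probability $p=5\sigma\le1/4$, and $0$ otherwise. Take $\beta=p$, $\varphi(0)=1$ and $\varphi(1)=2$. Condition (6.1) holds because $1+p\le e^p$. Inequality (6.3) gives $\bar y\ge\ln2-1/5$, so $\bar y-p\ge0.24$. Therefore

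$$
D\ge\frac{0.24\,a}{1+5a\sigma}\ge0.04\min\{a,1/\sigma\}\ge0.04\min\{a,\kappa/\sigma\}.
$$

*Case 2: $\sigma>1/20$.* Let $\xi_1$ be uniform on $[0,1]$. Take $\beta=e(1+\sigma)$ and $\varphi(t)=\beta e^{\beta t}$. Condition (6.1) follows by integration. Inequality (6.3) gives

$$
\bar y-\frac12\ge\frac1\beta\ge\frac1{21e\sigma}.
$$

Since $\rho\le a$, we have $a/(1+a/2)\ge0.4\min\{1,2a\}\ge0.4\kappa$. Hence $D\ge0.4\kappa/(21e\sigma)\ge\kappa/(150\sigma)$. □

**Corollary 6.1.** *Let $s\ge1/n$ and let $N\ge\Gamma^2$ be an integer. Over all instances with $z_{\rm Stoch}>0$ that satisfy Assumption 2.1, the worst-case ratio of the best policy with at most $|\mathcal P|N^{K-1}$ solutions per stage is*

$$
1+\Theta\Big(\min\Big\{\frac\rho s,\ \frac\kappa{N^{1/n}-1}\Big\}\Big),
$$

*with absolute implied constants.*

*Proof.* The lower bound is Theorem 6.2 with $\sigma=N^{1/n}-1$. For the upper bound, let $R=N^{1/n}$ and $\gamma=\Gamma^{1/n}$. Since $s\ge1/n$, the number $\gamma$ is bounded by an absolute constant. Since $\gamma\le\sqrt R$,

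$$
\frac R\gamma-1\ \ge\ \frac{R-\sqrt R}{\gamma}\ \ge\ \frac{R-1}{2\gamma}.
$$

Now apply (5.2). □

### 6.3 The polynomial factor

**Proposition 6.1.** *For $n>20$, the factor $\Gamma$ in Theorem 5.1 cannot be replaced by a number smaller than $n/e^5$. This holds even for $K=2$ under the hypotheses of [6].*

*Proof.* Let $\varepsilon=(n+1)^{-2}$. Consider the problem of minimizing $nx+\mathbb E[\sum_i\varepsilon^{-i}y_i]$ subject to $x+y_i\ge b_i$ for $i=1,\dots,n$, with $x,y\ge0$.

Let $b$ equal the $i$-th unit vector with probability $\varepsilon^i/n$, and equal $\mathbf 1/n$ with the remaining probability. The mean dominates $\mathbf 1/(n+1)$, which is the point of symmetry of $\{b\ge0:\mathbf 1^{\top}b\le1\}$. Taking $x=1/n$, with $y=b$ at the unit vectors and $y=0$ otherwise, shows that $z_{\rm Stoch}\le2$.

Consider a policy with fewer than $n$ solutions. It uses the same solution for two unit vectors, with indices $i<j$. If $x\ge1/2$, its cost is at least $n/2$. Otherwise that solution has $y_j>1/2$, and scenario $i$ alone contributes at least $\varepsilon^{i-j}/(2n)\ge n/2$ to the cost.

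For $\sigma=5/n$ we have $(1+1/\sigma)z_{\rm Stoch}\le2+2n/5<n/2$. The ratio $1+1/\sigma$ thus requires at least $n$ solutions, while $(1+\sigma)^n\le e^5$. □

## 7. Extensions

### 7.1 Linear conic constraints

Replace $\mathbb R^m_+$ by a closed convex cone that contains the uncertainty sets. Interpret all inequalities between right-hand sides, and the translation factor, with respect to this cone.

Lemma 2.1 and the proofs in Sections 4 and 5 use only two properties of the order. The uncertainty sets are nonnegative, and inequalities are preserved under addition, positive scaling and integration. Both properties still hold. The bound on $z(\mathcal C)$ therefore remains valid, with (5.1) now a conic program and its value understood as an infimum.

### 7.2 Integer first-stage variables

Suppose that some coordinates of $x$ must be integers. The proof in Section 5.2 sets $x=\theta\hat x$, so it remains valid whenever $\theta$ is an integer. Proposition 4.2 with $\sigma=1$ then gives covers of size at most $\Gamma2^n$ for which the mixed integer version of (5.1) has value at most $2z_{\rm Stoch}$. The guarantee of [6, Theorem 8.1], with one cell per set, is $\lceil1+\rho/s\rceil$.

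### 7.3 Multi-stage adaptive problem

In the adaptive problem of [6], the constraints must hold in every scenario and the worst-case cost is minimized. This case is simpler, and Lemma 2.2 alone suffices.

Take $L=H=\mathcal U_v$ and $\lambda=1/\sigma$. Each $b\in\mathcal U_v$ is assigned one of at most $\vartheta_n(1+\sigma)^n$ vectors $g$, with $g\ge b$ and $g/(1+\lambda)\in\mathcal U_v$. Run any feasible policy on the points $g/(1+\lambda)$, and multiply its decisions by $1+\lambda$. The result is feasible and finitely adaptable, and its worst-case cost is at most $1+1/\sigma$ times that of the original policy.

The instance of Theorem 6.1 has adaptive optimum $T$, and a worst-case cost is at least the expected cost. The lower bound of that theorem therefore applies to the adaptive problem as well.

## 8. Conclusions

In the model of [6], the ratio $1+\rho/s$ is the one-cell case of a general trade-off. Splitting each $n$-dimensional set into $\Gamma(1+\sigma)^n$ cells gives the ratio $1+\kappa/\sigma$ over any horizon. For the ratio $1+1/\sigma$, the resulting number of solutions is optimal in the worst case, up to a factor polynomial in $n$ per stage.

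Three questions remain open.

1. The best possible $\Gamma$ under the hypotheses of [6] is only known to lie between order $n$ and order $n^2\ln^2n$.
2. The covers can be prepared one node at a time and without the problem data, but we have not shown that they can be constructed in time polynomial in their size.
3. The instances of Theorems 6.1 and 6.2 have a number of rows proportional to $K-1$. They do not settle the dependence on the horizon when $m$ is fixed.
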